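# Tuning a Monotone Smoothing Spline Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone smoothing spline is a penalized cubic spline with ordered B-spline coefficients. Its fitted values and degrees of freedom are explicit once the ties among the coefficients are known. We ask how many tie patterns can occur as the penalty parameter varies, and whether the best parameter can be found efficiently. For every design with data in each knot interval, some response vector produces exponentially many patterns. For suitable knots, one path visits at least an eighth of all possible patterns. We then fix the design $x_i=i$, so that the response vector is the only input. We prove that minimizing generalized cross-validation within a factor $n^{1-\epsilon}$ is NP-hard, as is minimizing AIC or BIC within an additive error $n^{1-\epsilon}$. For regular designs with Gaussian noise, in contrast, the expected number of pattern changes is polynomial.

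## 1 Introduction

Splines are a standard tool for estimating a curve that is known to be increasing. Ramsay (1988) and Meyer (2008) used nonnegative combinations of integrated B-splines, and Pya and Wood (2015) combined ordered coefficients with a difference penalty. Wang, Fan, Li and Liu (2023) combined ordered cubic B-spline coefficients with the usual roughness penalty. They expressed the solution through its tied coefficients, proposed choosing the penalty parameter $\lambda$ by generalized cross-validation (GCV), and trained a neural network to generate the solution as a function of $\lambda$.

Related estimators on a line have short solution paths. Friedman et al. (2007) showed that fused groups never split along the path of the fused lasso signal approximator. Tibshirani, Hoefling and Tibshirani (2011) proved the same for nearly isotonic regression. Bento, Furmaniak and Ray (2018) bounded the weighted fused lasso path by $O(n^2)$ segments.

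Long paths are known when the matrix of the problem can be chosen freely. Murty (1978) gave exponential examples for linear complementarity problems, Gärtner, Jaggi and Maria (2012) for support vector machines, and Mairal and Yu (2012) for the lasso. Li and Singer (2018) showed that perturbing the design makes the lasso path polynomial. Sugishita and Carvalho (2025) proved NP-hardness of bilevel linear programming with one upper-level variable, by encoding a bit string in that variable. Closest to our work, Sharma (2026) proved that minimizing the validation loss of the lasso over its scalar penalty is NP-hard, and noted that this does not give hardness for AIC. In these hardness results the matrices are part of the input.

A spline smoother offers no such freedom, since its matrices are banded and determined by the abscissae. Does its path behave like that of the fused lasso, and can its GCV score be minimized efficiently? We answer both questions in the negative. The lower bound on the path holds for every design with data in each knot interval. The hardness result holds for one fixed design of each size, and it excludes even polynomially large approximation factors.

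Section 2 counts tie patterns and draws a consequence for the neural-network generator. Section 3 treats the selection of $\lambda$, Section 4 treats noisy data, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Solution Path of the Monotone Smoothing Spline

### 2.1 Preliminary

Let $\xi_0<\dots<\xi_{K+1}$ be knots, with both boundary knots repeated four times, and let $B_1,\dots,B_J$ be the $J=K+4$ cubic B-splines. For design points $x_1,\dots,x_n\in[\xi_0,\xi_{K+1}]$, not all equal, put
$$\mathbf B_{ij}=B_j(x_i),\qquad \Omega_{jk}=\int B_j''B_k'',\qquad Q_\lambda=\mathbf B^T\mathbf B+\lambda\Omega .$$
For $\lambda>0$, the monotone smoothing spline has the unique coefficient vector
$$\hat\gamma(\lambda)=\operatorname*{arg\,min}_{\gamma_1\le\dots\le\gamma_J}\ \|y-\mathbf B\gamma\|^2+\lambda\gamma^T\Omega\gamma. \tag{1}$$
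Its *tie pattern* is $\mathcal T(\lambda)=\{j:\hat\gamma_j(\lambda)=\hat\gamma_{j+1}(\lambda)\}$. Let the rows of $G$ be the indicators of the blocks of equal coefficients. Theorem 3 of Wang et al. (2023) gives
$$\mathbf B\hat\gamma(\lambda)=H_\lambda y,\qquad H_\lambda=\mathbf BG^T(GQ_\lambda G^T)^{-1}G\mathbf B^T .$$
Thus the path is assembled from rational functions of $\lambda$, one for each pattern that occurs. There are $2^{J-1}$ possible patterns.

### 2.2 Counting the Tie Patterns

The following condition holds, for example, when every knot is a design point.

**Assumption 1 (No empty knot interval).** The knot $\xi_0$ is a design point, and every interval $(\xi_{i-1},\xi_i]$ contains a design point.

**Theorem 1.** *Let $K\ge6$.*

- **Every design.** *Under Assumption 1, for each $\lambda_u>0$ there is a $y$ whose path has at least $2^{\lfloor K/3\rfloor-1}$ tie patterns on $(0,\lambda_u)$.*
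- **Every range of penalties.** *Suppose in addition that the knots are equally spaced on $[0,1]$, and that each $(\xi_{i-1},\xi_i]$ contains at least $n/(2K+2)$ design points. For any $0<\lambda_l<\lambda_u$ there is a $y$ whose path has at least*
$$2^{\lfloor c\min\{K,\,(n/\lambda_l)^{1/4}\}\rfloor}$$
*tie patterns on $(\lambda_l,\lambda_u)$, where $c>0$ is an absolute constant.*
- **Worst design.** *There are knots, a design of size $4(K+1)$, and a $y$ whose path has at least $2^{J-1}/8$ tie patterns.*

The last part is sharp up to the factor 8. In the second part, $\min\{K,(n/\lambda)^{1/4}\}$ is the usual order of the effective degrees of freedom of the unconstrained smoother. Long paths therefore occur at statistically relevant penalties as well as near $\lambda=0$.

**Remark 1.** The mechanism is overshoot. Lowering a spline on the left of a short window raises the fit on the right. Raising it on the left eventually does the same, because the constraint becomes active. The window thus acts as a two-to-one map, and consecutive windows compose.

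The generator of Wang et al. (2023) has the form $\texttt{sort}\circ\texttt{MLP}(y,\lambda)$. Counting affine pieces, as in Telgarsky (2016), gives the following limit on it.

**Corollary 1.** *Take $y$ from the first part of Theorem 1. If a generator with $d$ hidden ReLU layers of width at most $W$ returns the correct tie pattern for every $\lambda\in(0,\lambda_u)$, then $J^2(W+1)^d\ge2^{\lfloor K/3\rfloor-1}$.*

## 3 Selection of the Penalty Parameter

Write $\mathrm{RSS}=\|y-\mathbf B\hat\gamma(\lambda)\|^2$, and consider
$$\mathrm{GCV}=\frac{\mathrm{RSS}}{(1-\mathrm{df}/n)^2},\qquad \mathrm{AIC}=n\log\mathrm{RSS}+2\,\mathrm{df},\qquad \mathrm{BIC}=n\log\mathrm{RSS}+\mathrm{df}\log n .$$
Here df may be either $\operatorname{tr}H_\lambda$ or the number $J-|\mathcal T(\lambda)|$ of distinct coefficients. We set $\mathrm{GCV}=\infty$ if $\mathrm{df}=n$.

Without the constraint, GCV is a single rational function of degree $O(n)$, and its critical points can be isolated in polynomial time. With the constraint, Theorem 1 rules out following the whole path efficiently. The next theorem applies to all algorithms.

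**Theorem 2.** *Let $x_i=i$ for $i=1,\dots,n$, with a knot at each $x_i$, and fix $0<\epsilon<1$. Unless $\mathrm P=\mathrm{NP}$, none of the following can be computed in polynomial time from $y\in\mathbb Q^n$:*

- *a rational $\lambda>0$ with $\mathrm{GCV}(\lambda)\le n^{1-\epsilon}\inf_{\lambda'>0}\mathrm{GCV}(\lambda')$;*
- *a rational $\lambda>0$ with $\mathrm{AIC}(\lambda)\le\inf_{\lambda'>0}\mathrm{AIC}(\lambda')+n^{1-\epsilon}$;*
- *a rational $\lambda>0$ with $\mathrm{BIC}(\lambda)\le\inf_{\lambda'>0}\mathrm{BIC}(\lambda')+n^{1-\epsilon}$.*

*This holds for either definition of df, even on inputs with $\inf_\lambda\mathrm{RSS}(\lambda)\ge1$.*

**Remark 2.** For each fixed rational $\lambda$, Problem (1) can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). The difficulty lies in the search over $\lambda$. In the proof, distant stretches of the spline decode the same bit string from $\lambda$. Each stretch produces many ties only if that string passes its own test.

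## 4 Gaussian Noise

The response vectors constructed above contain features on exponentially many scales, which noise destroys. Call $\lambda$ a *change point* if $\mathcal T$ is not constant on any neighborhood of $\lambda$.

**Theorem 3.** *Suppose $\mathbf B$ has full column rank. Let $\ell$ be the smallest eigenvalue of $Q_0$, and let $\omega$ be the largest eigenvalue of $Q_0^{-1}\Omega$. If $y\sim N(\mathbf f,\sigma^2I)$ with arbitrary $\mathbf f\in\mathbb R^n$, the expected number of change points in $(0,\lambda_u)$ is at most*
$$2J\sqrt{\frac{n(1+\omega\lambda_u)}{\ell}}\ \sqrt{J+\frac{\|\mathbf f\|^2}{\sigma^2}} .$$

For equally spaced knots on $[0,1]$ and a sufficiently dense regular design, $n/\ell=O(J)$ (Zhou, Shen and Wolfe, 1998), and hence $\omega=O(J^4/n)$. The bound is then polynomial in $J$, $\lambda_u$ and the signal-to-noise ratio. Unlike in Li and Singer (2018), only the response is random.

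## 5 Discussions

Theorems 1 and 2 are worst-case results about exact ties, and they do not say that the fitted curve is hard to approximate. The three criteria depend on the ties discontinuously through df, which is what the reduction exploits. Theorem 3 shows that long paths are atypical under the usual regression model when the noise is not extremely small.

The base $2^{1/3}$ in the first part of Theorem 1 need not be optimal for a given design. Finding the exact growth rate for equally spaced knots remains open. Our reduction also uses responses with polynomially many digits, and we do not know whether tuning is hard for integer responses of polynomial magnitude.

---

# Supplementary Material

## A Basic Properties of the Constrained Problem

Let $e_j$ be the coordinate vectors and put $a_j=e_{j+1}-e_j$. We call $a_j^T\gamma$ the $j$th *gap* of $\gamma$. For $0\le j<J$ put
$$\psi_j=\sum_{i>j}e_i,\qquad \Psi_j=\sum_{i>j}B_i .$$
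Then $a_j^T\psi_k=\delta_{jk}$ and $\Psi_0=1$. For $j\ge1$, the derivative $\Psi_j'$ is the quadratic B-spline with knots $\xi_{j-3},\dots,\xi_j$, normalized to have integral one (de Boor, 1978). Indices outside $0,\dots,K+1$ refer to the boundary knots. Thus $\Psi_j$ increases strictly from 0 to 1 on $[\xi_{j-3},\xi_j]$ and is constant on either side.

Partition $\{1,\dots,J-1\}$ into sets $\mathcal E,\mathcal I,\mathcal F$. The *relaxed problem* $\mathrm{RP}(Q,b)$ minimizes $\frac12\eta^TQ\eta-b^T\eta$ over vectors whose gaps are zero on $\mathcal E$, nonnegative on $\mathcal I$, and free on $\mathcal F$. For positive semidefinite $Q$, a feasible $\eta$ is optimal exactly when
$$Q\eta-b=\sum_j\mu_ja_j,\qquad \mu_j=0\ \text{ on }\mathcal F,\qquad \mu_j\ge0,\ \ \mu_j\,a_j^T\eta=0\ \text{ on }\mathcal I. \tag{2}$$
The first equation means that $\psi_0^T(Q\eta-b)=0$ and $\mu_j=\psi_j^T(Q\eta-b)$.

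**Lemma 1.** *Suppose $\eta^TQ\eta\ge c\|\eta\|^2$, with $c>0$, whenever the gaps of $\eta$ vanish on $\mathcal E$. Changing $b$ by $\Delta$ changes the solution by at most $\|\Delta\|/c$. It changes each multiplier by at most $\sqrt J(1+\|Q\|/c)\|\Delta\|$.*

*Proof.* Adding the variational inequalities for the two solutions gives $(\eta'-\eta)^TQ(\eta'-\eta)\le\Delta^T(\eta'-\eta)$. This proves the first bound. The second follows from the formula for $\mu_j$. ∎

The solution of $\mathrm{RP}(Q,b)$ also solves $\mathrm{RP}(Q',b+(Q'-Q)\eta)$, with the same multipliers. Hence Lemma 1 gives continuity in $Q$ as well.

The next lemma realizes a relaxed problem by a choice of $y$. Let $g$ be a nonnegative combination of the $\psi_j$ with $j\in\mathcal F$. For $R,R_1>0$ put $v=Rg+R_1\sum_{j\in\mathcal F}\psi_j$.

**Lemma 2.** *Suppose $\lambda_0\ge0$ and*
$$\mathbf B^Ty=b+Q_{\lambda_0}v-\sum_{j\in\mathcal E}\nu_ja_j. \tag{3}$$
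*Let $t>0$ and $\lambda=\lambda_0+t/R$, and let $\eta$ solve $\mathrm{RP}(Q_\lambda,\,b-(t/R)\Omega v)$ with multipliers $\mu_j$. If $\mu_j\ge-\nu_j$ on $\mathcal E$ and $a_j^T\eta>-R_1$ on $\mathcal F$, then*
$$\hat\gamma(\lambda)=v+\eta,\qquad \mathcal T(\lambda)=\mathcal E\cup\{j\in\mathcal I:a_j^T\eta=0\}.$$

*Proof.* The vector $v+\eta$ is nondecreasing and has the stated ties. By (2) and (3),
$$Q_\lambda(v+\eta)-\mathbf B^Ty=\sum_{j\in\mathcal I}\mu_ja_j+\sum_{j\in\mathcal E}(\mu_j+\nu_j)a_j .$$
These coefficients are nonnegative and vanish off the ties. This is the optimality condition for (1). ∎

**Lemma 3.** *Let $Q_{\lambda_0}$ be positive definite. Assume that $\mathbf B$ has full column rank, or that Assumption 1 holds and $\{1,2,3\}\subset\mathcal E$. Partition $\mathcal I$ into $\mathcal I_1,\dots,\mathcal I_N$. Suppose that for each $s\in\{0,1\}^N$ there is a real $t_s$ for which the solution of $\mathrm{RP}(Q_{\lambda_0},b-t_s\Omega g)$ satisfies:*

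- *all multipliers on $\mathcal I_r$ are positive when $s_r=1$;*
- *some gap in $\mathcal I_r$ is positive when $s_r=0$.*

*Then for each $\lambda_u>\lambda_0$, some $y$ has at least $2^N$ tie patterns on $(\lambda_0,\lambda_u)$.*

*Proof.* We first show that for any $v$ and $\nu$, Equation (3) has a solution $y$ with all $\nu_j\ge\nu$. This is clear when $\mathbf B$ has full column rank.

Under Assumption 1, consider a spline that is constant on $[\xi_0,\xi_1]$ and zero at all design points. It vanishes on the first interval. It is therefore a multiple of $(x-\xi_1)^3$ on the second, so it vanishes there too, and so on. Thus $\mathbf B$ is injective on $\{\gamma_1=\dots=\gamma_4\}$, which gives
$$\operatorname{range}\mathbf B^T+\operatorname{span}(a_1,a_2,a_3)=\mathbb R^J.$$
For a design point $x\in(\xi_0,\xi_1]$, the difference between the rows of $\mathbf B$ at $x$ and at $\xi_0$ is $\sum_{j=1}^3\Psi_j(x)a_j$. Its three coefficients are positive, so $\nu_1,\nu_2,\nu_3$ can be made as large as needed.

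Adding a multiple of $\Omega g$ to $b$ makes all $t_s$ positive. Choose $\nu$ and $R_1$ larger than the absolute values of all multipliers and gaps of the $2^N$ solutions. As $R\to\infty$, the relaxed problem in Lemma 2 at $t=t_s$ converges to $\mathrm{RP}(Q_{\lambda_0},b-t_s\Omega g)$. By continuity, Lemma 2 applies for large $R$, and $\mathcal I_r\subset\mathcal T(\lambda_0+t_s/R)$ exactly when $s_r=1$. ∎

## B Proof of Theorem 1

### B.1 Folding windows

Define
$$\langle f,\tilde f\rangle=\sum_if(x_i)\tilde f(x_i)+\lambda_0\int f''\tilde f'',\qquad D_{jk}=\langle\Psi_j,1-\Psi_k\rangle .$$
The support properties of the $\Psi_j$ give
$$D_{jk}=0\quad\text{and}\quad\psi_j^T\Omega\psi_k=0\qquad\text{for }j\ge k+3. \tag{4}$$

A *window* is an interval $(\xi_i,\xi_{i+m+2}]$ with $m\ge1$. Its indices are $i+3,\dots,i+m+2$, and the corresponding $\Psi_j$ rise entirely inside it. Let $D$ be the submatrix of $(D_{jk})$ on these indices. We say that the window *folds* if some vector $\pi\ge0$ satisfies $\pi^TD>0$ in every coordinate.

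**Lemma 4.** *Let $\lambda_0>0$ and suppose the window folds. For every vector $q>0$, the system*
$$\mu=q-Dw,\qquad w\ge0,\quad\mu\ge0,\quad w^T\mu=0$$
*has a solution with $w\ne0$, in addition to the solution $w=0$, $\mu=q$.*

*Proof.* Let $\langle\cdot,\cdot\rangle_*$ be the inner product with its sum and integral restricted to the window. This restriction does not change $D$. Hence $D=\mathbf 1p^T-Z$, where
$$p_k=\langle1,1-\Psi_k\rangle_*,\qquad Z_{jk}=\langle1-\Psi_j,1-\Psi_k\rangle_* .$$
The matrix $Z$ is positive definite because the $\Psi_j''$ are linearly independent.

For $u\ge0$, let $w(u)$ minimize $\frac12w^TZw+(q-u\mathbf 1)^Tw$ over $w\ge0$. It is continuous in $u$. With $\phi(u)=p^Tw(u)-u$, the optimality conditions are
$$\mu(u):=q-u\mathbf 1+Zw(u)=q-Dw(u)+\phi(u)\mathbf 1\ge0,\qquad w(u)^T\mu(u)=0 .$$
For small $u>0$ we have $w(u)=0$, so $\phi(u)<0$. As $u\to\infty$, the inequality $\mu(u)\ge0$ forces $\|w(u)\|\to\infty$. It also gives
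$$\phi(u)\,\pi^T\mathbf 1\ge\pi^TDw(u)-\pi^Tq\to\infty .$$
Therefore $\phi(u)=0$ for some $u>0$. At this point the system holds, and $w(u)\ne0$ because $p^Tw(u)=u$. ∎

**Lemma 5.** *Let Assumption 1 hold and let $0<\lambda_0<\lambda_u$. If $[\xi_4,\xi_{K+1}]$ contains $N$ disjoint folding windows, then some $y$ has at least $2^N$ tie patterns on $(\lambda_0,\lambda_u)$.*

*Proof.* Let $\mathcal I_1,\dots,\mathcal I_N$ be the index sets of the windows, from left to right. Take $\mathcal F=\{4\}$ and $g=\psi_4$, and put all other indices in $\mathcal E$. We specify $b$ through the numbers $\beta_j=-\psi_j^Tb$, $0\le j<J$, which can be chosen freely.

We seek solutions $\eta=-\sum_kw_k(\psi_0-\psi_k)$, whose gaps are the $w_k$, with $w_k=0$ on $\mathcal E$. For the linear term $b-t\Omega g$, the first equation in (2) becomes
$$\mu_j=\beta_j-\sum_kD_{jk}w_k+t\,\psi_j^T\Omega g\quad(0\le j<J),\qquad\mu_0=0. \tag{5}$$
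By (4), the equations with $j\in\mathcal I_r$ involve neither $t$, nor $w_4$, nor the gaps of earlier windows.

Proceed from $r=N$ down to $r=1$. Suppose $2^{N-r}$ choices have been made for the gaps of the later windows. Take $\beta_j$, $j\in\mathcal I_r$, so large that
$$q_j=\beta_j-\sum_{r'>r}\sum_{k\in\mathcal I_{r'}}D_{jk}w_k>0$$
for all these choices. By Lemma 4, each choice extends to $\mathcal I_r$ in two ways. In one, all multipliers on $\mathcal I_r$ are positive. In the other, some gap is positive.

Set the remaining $\beta_j$ to zero. For each of the $2^N$ choices, the equation $\mu_0=0$ determines $w_4$, because $D_{04}>0$ and $\Omega\psi_0=0$. The equation $\mu_4=0$ then determines $t$, because $\psi_4^T\Omega\psi_4>0$. Lemma 3 completes the proof. ∎

### B.2 Every design

A window with $m=1$ has a single index $j$. It folds if
$$\sum_i\Psi_j(x_i)\{1-\Psi_j(x_i)\}>\lambda_0\int(\Psi_j'')^2 .$$
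The left side is positive by Assumption 1, so all such windows fold for a sufficiently small $\lambda_0\in(0,\lambda_u)$. The $K-3$ knot intervals in $[\xi_4,\xi_{K+1}]$ contain $\lfloor K/3\rfloor-1$ disjoint windows of this kind. Apply Lemma 5. ∎

### B.3 Every range of penalties

Put $\lambda_0=\lambda_l$ and $h=1/(K+1)$. Consider a window for which $M=m+1$ is a positive multiple of 60. Translate and renumber so that $\Psi_k$ rises on $[(k-1)h,(k+2)h]$ for $1\le k\le m$.

Let $\varphi(u)=u^2(1-u)^2$ on $[0,1]$ and $\varphi=0$ elsewhere. This function is $C^1$, with $\varphi''\ge-1$ almost everywhere and $\varphi''>0$ on $(0,1/5]$. Put $\pi_j=\varphi(j/M)$ and $f=\sum_{j=1}^m\pi_j\Psi_j$. Then
$$(\pi^TD)_k=\sum_if(x_i)\{1-\Psi_k(x_i)\}-\lambda_0\int f''\Psi_k'' ,$$
and every term of the sum over $i$ is nonnegative. The values of $h^3\int\Psi_j''\Psi_k''$ are $1,-\frac13,-\frac16$ for $|j-k|=0,1,2$, and zero otherwise. Hence
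$$\int f''\Psi_k''=-\frac{(\pi_{k-2}-2\pi_k+\pi_{k+2})+2(\pi_{k-1}-2\pi_k+\pi_{k+1})}{6h^3}\le\frac1{h^3M^2}.$$

If $k+2\le M/5$, this integral is negative by convexity, so $(\pi^TD)_k>0$.

Otherwise $k-1\ge M/5-2\ge M/6$, so $\Psi_k=0$ on $(Mh/10,Mh/6]$. That interval contains at least $nhM/30$ design points. On it, $f\ge\sum_{j\le M/10-2}\pi_j\ge c_1M$ for an absolute $c_1>0$. Therefore
$$(\pi^TD)_k\ge\frac{c_1nhM^2}{30}-\frac{\lambda_0}{h^3M^2}.$$

The window thus folds once $(Mh)^4>30\lambda_0/(c_1n)$. We can take $M=O(1+K(\lambda_0/n)^{1/4})$ and apply Lemma 5 with $N=\lfloor(K-3)/(M+1)\rfloor$. ∎

### B.4 Worst design

Let $\xi_0=0$ and $\xi_i=\theta^i$ for $1\le i\le K+1$, where $\theta>5$. Use the design points $u\xi_i$ with $u\in\{\frac15,\frac25,\frac35,\frac45\}$. Each knot interval contains four of them, so $\mathbf B$ has full column rank. Take
$$\lambda_0=0,\quad\mathcal F=\{1\},\quad\mathcal I_r=\{r+1\}\ \ (1\le r\le K),\quad\mathcal E=\{K+2,K+3\},\quad g=\frac{\psi_1}{\psi_1^T\Omega\psi_1}.$$

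For $1\le j\le K+1$ and $x\in[\xi_{j-1},\xi_j]$,
$$1-\Psi_j(x)=\frac{(\xi_j-x)^3}{\prod_{l=1}^3(\xi_j-\xi_{j-l})}.$$
As $\theta\to\infty$, it follows that $\Psi_j\to0$ uniformly on $[0,\xi_{j-1}]$ and $\Psi_j(u\xi_j)\to1-(1-u)^3$. So the $D_{jk}$ with $j,k\le K+1$ converge. Their limits vanish for $j>k$, and are positive for $j=k\ge1$ and for $(j,k)=(0,1)$.

Also $\psi_j^T\Omega g\to0$ for $j\ge2$. Indeed, $\Psi_1''$ is supported on $[0,\xi_1]$, where the cubic $u\mapsto\Psi_j(u\xi_1)$ tends to zero while $\Psi_1(u\xi_1)$ does not depend on $\theta$.

Given $s\in\{0,1\}^K$, impose $\mu_0=\mu_1=0$ in (5). Impose also $w_{r+1}=0$ if $s_r=1$, and $\mu_{r+1}=0$ if $s_r=0$. The limiting linear system is nonsingular: back substitution determines the gaps from right to left, then $w_1$, then $t$. As in Lemma 5, one choice of the $\beta_j$ makes the remaining member of each pair $(w_{r+1},\mu_{r+1})$ positive for every $s$.

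These finitely many strict inequalities persist for large $\theta$. Lemma 3 now gives $2^K=2^{J-1}/8$ patterns. ∎

## C Proof of Corollary 1

Fix $y$. Each hidden layer splits an affine piece in $\lambda$ into at most $W+1$ pieces, so the output before sorting has at most $(W+1)^d$ pieces. On one piece, two coordinates either agree identically or agree at no more than one point. The sorted output therefore has at most $2\binom J2+1\le J^2$ tie patterns on that piece. Compare with Theorem 1. ∎

## D Proof of Theorem 2

A *subcube* of $\{0,1\}^N$ is obtained by fixing some of the bits. Given subcubes $F_1,\dots,F_m$, put
$$\mathrm{opt}=\max_{s\in\{0,1\}^N}\#\{u:s\in F_u\}\ge1 .$$
For any sufficiently large integer $L\ge mN$, we construct a $y$ for which a well-tuned fit reveals opt approximately. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### D.1 A unit that tests one subcube

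Away from the boundary, $(\mathbf B\gamma)_i=(\gamma_i+4\gamma_{i+1}+\gamma_{i+2})/6$. There $\mathbf B^T\mathbf B$ agrees with convolution by $(1,8,18,8,1)/36$. We denote this operator on $\ell_2(\mathbb Z)$ by $\Gamma$; its spectrum is $[1/9,1]$. For interior $j$, the vector $\Omega\psi_j$ has entries $(1,1,-8,8,-1,-1)/6$ at positions $j-2,\dots,j+3$ and is zero elsewhere. We use the same notation on $\mathbb Z$. Condition (2) and the first bound in Lemma 1 remain valid on $\ell_2(\mathbb Z)$ when all but finitely many gaps are free.

For a subcube $F$, assign the gaps as follows.

- Gaps $1,3,\dots,2N+3$ are in $\mathcal E$. Write $z_r=\eta_{2r-1}=\eta_{2r}$ for $1\le r\le N+2$.
- For $1\le r\le N$, gap $2r$ is in $\mathcal E$ if $F$ fixes $s_r=1$. It is in $\mathcal F$ if $F$ fixes $s_r=0$, and in $\mathcal I$ otherwise.
- Gap $2N+2$ is in $\mathcal I$, as are the gaps in $\mathcal A=\{2N+3+2l:1\le l\le L\}$.
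- All other gaps are free.

The *unit* for $F$ is the problem $\mathrm{RP}(\Gamma,\,b^\circ-t\,\Omega\psi_{-1})$, where
$$b^\circ=-\sum_{r=2}^{N+1}100^{N+2-r}e_{2r}-\tau\sum_{j\in\mathcal A}a_j .$$

**Lemma 6.** *There are an absolute integer $A$ and numbers $t_s\in(-A^N,A^N)$, $s\in\{0,1\}^N$, independent of $F$, such that the following holds with $\tau=A^{-L}$. For real $t$, let $s(t)$ be a string minimizing $|t-t_s|$.*

- *If $s\in F$ and $t=t_s$, every multiplier on $\mathcal A$ equals $\tau$.*
- *If $s(t)\notin F$, every gap in $\mathcal A$ is at least $\tau$.*

*Proof.* First take $\tau=0$ and leave the gaps in $\mathcal A$ free.

*Eliminating the tails.* Let $\rho=2-\sqrt3$. The decaying solutions of the recurrence $\Gamma\eta=0$ are $(\alpha+\alpha'i)(-\rho)^i$. The one with $h_{-1}=h_0=1$ is
$$h_i=\{1+(1+\rho)i\}(-\rho)^i .$$
With $X=z_{N+2}$, the right tail is therefore $\eta_{2N+4+i}=Xh_i$. The left tail is $\eta_{1-i}=z_1h_i$ plus a term depending only on $t$. After both tails are eliminated, the linear term $-t\Omega\psi_{-1}$ acts on $z_1$ alone, with coefficient $\kappa t$, where
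$$\kappa=(2-8h_1+8h_2-h_3-h_4)/6>0 .$$
The quadratic form in $z$ is positive definite and tridiagonal. Its off-diagonal entries are $\beta=5/18$, and its diagonal entries $d_r$ lie in $(0,13/9]$.

Put $w_r=z_{r+1}-z_r$, and let $p_r$ be the multiplier of gap $2r$. Summing (2) over each tied pair gives
$$\begin{aligned}
\beta w_{N+1}+p_{N+1}&=(\beta+d_{N+2})X,\\
\beta w_r+p_r&=100^{N+1-r}+(\beta+d_{r+1})z_{r+1}+\beta z_{r+2}+p_{r+1}\qquad(1\le r\le N),\\
\kappa t&=d_1z_1+\beta z_2+p_1 .
\end{aligned}\tag{6}$$
Since $w_{N+1}$ and $p_{N+1}$ are nonnegative, $X\ge0$ and both are at most $CX$.

*Defining $t_s$.* Start from $X=w_{N+1}=p_{N+1}=0$. Solve (6) for $r=N,\dots,1$, taking $w_r=0$ if $s_r=1$ and $p_r=0$ if $s_r=0$. By induction, the right side of the middle equation differs from $100^{N+1-r}$ by at most $24\cdot100^{N-r}$, and $|z_r|,|p_r|\le8\cdot100^{N+1-r}$. In particular, the other member of each pair $(w_r,p_r)$ is at least 76. The last equation defines $t_s$, and $|t_s|\le C^N$.

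This vector solves the problem at $t=t_s$ for every $F$ containing $s$. When $F$ is the whole cube, distinct strings give solutions that differ by at least 76 in some gap. Lemma 1 then yields $|t_s-t_{s'}|\ge c$ for $s\ne s'$.

*Other values of $t$.* For any $t$, complementarity provides an $s\in F$ such that $w_r=0$ when $s_r=1$ and $p_r=0$ when $s_r=0$. Subtracting the equations (6) for $t_s$ from those for $t$ gives $|t-t_s|\le C^NX$. If $s(t)\notin F$, then $s\ne s(t)$, so $|t-t_s|\ge c/2$ and $X\ge C^{-N}$.

*Restoring $\mathcal A$ and $\tau$.* The gaps in $\mathcal A$ are $X(h_{2l}-h_{2l-1})\ge16^{-L}X\ge0$. Constraining them to be nonnegative therefore changes nothing. Now add $-\tau\sum_{j\in\mathcal A}a_j$ to the linear term. If $t=t_s$ with $s\in F$, these gaps are zero, so the solution is unchanged and their multipliers become $\tau$. In general, Lemma 1 shows that each gap moves by at most $18\tau\sqrt L$. Since $N\le L$, both claims hold for large $A$. ∎

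### D.2 Assembling the response vector

Put
$$P=L\lceil\log_2L\rceil,\qquad n=2(m+1)P,\qquad T=A^N,\qquad T'=n^3T .$$
For large $L$ we have $n\le L^3$.

For $u=1,\dots,m$, translate the unit for $F_u$ by $(2u+1)P$. Add the translate of $T\Omega\psi_{-1}$ to its linear term, so that its parameter becomes $t-T$. Let $b$ be the sum of the parts of these linear terms that do not depend on $t$.

At position $P$ place a further unit, the *clock*. All its gaps are free, and its linear term is $-tW\Omega\psi_{P-1}$, with $W$ chosen below. Its purpose is to make large penalties expensive. Accordingly,
$$g=W\psi_{P-1}+\sum_{u=1}^m\psi_{(2u+1)P-1}.$$
Finally, put the six boundary gaps $\mathcal E_0=\{1,2,3,n-1,n,n+1\}$ in $\mathcal E$. All gaps not yet assigned are free.

For $0\le t\le T'$, the solutions of the $m$ testing units have norm at most $C^L$ by Lemma 1. By (2), their multipliers obey a bound of the same form. Choose $\nu=A_1^L$, with $A_1$ an absolute integer, to exceed by at least one each of these multipliers in absolute value, the sum of these norms, and $\|b\|$. Set
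$$S=n^2\nu,\qquad W=\frac S{nT},\qquad R_1=n^3S,\qquad R=2^P .$$
All these numbers except $R$ are at most $C^L$. The solution of the clock is $-tW\Gamma^{-1}\Omega\psi_{P-1}$, and its norm lies between $ctW$ and $CtW$.

Let $V$ be the space of vectors with zero gaps on $\mathcal E_0$. On $V$, the formula $(\mathbf B\gamma)_i=(\gamma_i+4\gamma_{i+1}+\gamma_{i+2})/6$ holds for all $i$. Diagonal dominance then gives
$$\|\mathbf B\gamma\|^2\ge\|\gamma\|^2/18\qquad(\gamma\in V). \tag{7}$$

Let $b'=b-\nu\sum_{j\in\mathcal E\setminus\mathcal E_0}a_j$, and find $\zeta\in V$ with $\mathbf B^T\mathbf B\zeta-b'\perp V$. By (7), $\|\zeta\|\le C\nu\sqrt n$. Hence $\mathbf B^T\mathbf B\zeta-b'$ is a combination of the $a_j$, $j\in\mathcal E_0$, with coefficients $O(\nu\sqrt n)$.

Let $\mathbf d=(1,-1,0,\dots,0,1,-1)^T\in\mathbb R^n$. The vector $-\mathbf B^T\mathbf d$ is a combination of the same six $a_j$, with fixed positive coefficients. With $v$ as in Lemma 2, define
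$$y=\mathbf B(v+\zeta)+S\mathbf d .$$
For large $L$, this satisfies (3) with $\lambda_0=0$ and all $\nu_j\ge\nu$. It is rational and can be computed in time polynomial in $L$.

### D.3 The path of the assembled problem

Let $0<t\le T'$ and $\lambda=t/R$. At distance $i>8L$ from its origin, on either side, the solution of each unit has the form $(\alpha+\alpha'i)(-\rho)^i$ with $|\alpha|,|\alpha'|\le C^L$. Truncate each solution, including that of the clock, at distance $P-10$. Call their sum $\tilde\eta$. The summands have disjoint supports away from the boundary, and the discarded tails have norm at most $C^L2^{-P}$.

Keep the multipliers of the units, and use zero multipliers on $\mathcal E_0$. Then $\tilde\eta$ is feasible and satisfies (2) for $Q_\lambda$, with a linear term within $C^L2^{-P}$ of $b-\lambda\Omega v$. Indeed, the discrepancy consists of the truncation error, the term $\lambda\Omega\tilde\eta$, and the term $\lambda R_1\Omega\sum_{j\in\mathcal F}\psi_j$.

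By Lemma 1 and (7), the solution $\eta$ of $\mathrm{RP}(Q_\lambda,b-\lambda\Omega v)$ and its multipliers differ from these by at most $C^L2^{-P}$. Since $2^P\ge L^L$, this is less than $\tau/4$ for large $L$. Also $\|\eta\|\le Cn^2S$. Lemma 2 therefore applies, and $\hat\gamma(\lambda)=v+\eta$.

*Ties.* By Lemma 6, unit $u$ has no tie in its copy of $\mathcal A$ unless $s(t-T)\in F_u$. There are at most $m(2N+3)+6\le11L$ other constrained gaps. Let $s^*$ attain opt and put $\lambda^*=(T+t_{s^*})/R$. At $\lambda^*$, every unit with $s^*\in F_u$ has positive multipliers, and hence ties, throughout its copy of $\mathcal A$. Thus
$$|\mathcal T(\lambda)|\le12L\,\mathrm{opt}\quad(0<\lambda\le T'/R),\qquad|\mathcal T(\lambda^*)|\ge L\,\mathrm{opt}+6. \tag{8}$$

*Degrees of freedom.* There are $n+2-|\mathcal T(\lambda)|$ distinct coefficients. By (7), $H_\lambda$ has this many nonzero eigenvalues, all in $[(1+C\lambda)^{-1},1]$. For either definition of df,
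$$|\mathcal T(\lambda)|-2\le n-\mathrm{df}(\lambda)\le|\mathcal T(\lambda)|-1\qquad(0<\lambda\le T'/R). \tag{9}$$
The left side is positive because $\mathcal E_0\subset\mathcal T(\lambda)$.

*Residuals.* Since $\mathbf d\perp\mathbf BV$, we have $\mathrm{RSS}=4S^2+\|\mathbf B(\zeta-\eta)\|^2$. At $\lambda^*$ we have $t<2T$, so $\|\zeta-\eta\|\le CS/n$. At $t=T'$, the clock gives $\|\zeta-\eta\|\ge cn^2S$. Finally, RSS is nondecreasing in $\lambda$, as follows by comparing the objectives in (1) at two penalties. Hence
$$\mathrm{RSS}\ge4S^2\ \text{ for all }\lambda,\qquad\mathrm{RSS}(\lambda^*)\le4S^2(1+Cn^{-2}),\qquad\mathrm{RSS}\ge cn^4S^2\ \text{ for }\lambda\ge T'/R. \tag{10}$$

### D.4 The reduction

We use Theorem 1.1 of Zuckerman (2007), applied to the complement graph. It states that, for each $\delta>0$, approximating the independence number $\alpha$ of a graph on $p$ vertices within a factor $p^{1-\delta}$ is NP-hard.

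Fix an integer $k$, and use one bit for each vertex in each of $k$ copies of the graph, so that $N=kp$. For each $k$-tuple of vertices, define a subcube as follows. In copy $i$, the $i$th vertex of the tuple has bit 1 and all its neighbors have bit 0. This gives $m=p^k$ subcubes. In any one copy, the vertices that pass this test form an independent set, and every independent set arises from its own indicator string. Hence $\mathrm{opt}=\alpha^k$.

Given a rational $\lambda$, we can compute $|\mathcal T(\lambda)|$ in polynomial time by Remark 2. We show that a nearly optimal $\lambda$ makes this number reveal $\alpha$.

**GCV.** Take $k\ge1/\epsilon$ and $L=mN$, so that $n=O(p^{2k+1}\log p)$. By (8)–(10),
$$\mathrm{GCV}(\lambda^*)\le\frac{5n^2S^2}{(L\,\mathrm{opt})^2},\qquad
\mathrm{GCV}(\lambda)\ge\begin{cases}4n^2S^2/|\mathcal T(\lambda)|^2,&\lambda\le T'/R,\\ cn^4S^2,&\lambda>T'/R.\end{cases}$$
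The last case uses $|1-\mathrm{df}/n|\le1$. Any $\lambda$ whose score is within a factor $n^{1-\epsilon}$ of the infimum must therefore satisfy $\lambda\le T'/R$ and
$$\frac{\alpha^k}{\sqrt{2n^{1-\epsilon}}}\le\frac{|\mathcal T(\lambda)|}L\le12\alpha^k .$$
Taking $k$th roots determines $\alpha$ within a factor $O(n^{(1-\epsilon)/(2k)})$. For large $p$ this is at most $p^{1-\epsilon/2}$.

**AIC and BIC.** Take $k=1$. Let $L$ be a fixed power of $mN$ large enough that $n^{1-\epsilon}\le L$ for large $p$. Write the criterion as $\mathrm{IC}=n\log\mathrm{RSS}+\chi\,\mathrm{df}$, where $2\le\chi\le\log n$. By (8)–(10),
$$\mathrm{IC}(\lambda)-\mathrm{IC}(\lambda^*)\ge\begin{cases}\chi\{L\alpha-|\mathcal T(\lambda)|\},&\lambda\le T'/R,\\ 3n\log n-Cn,&\lambda>T'/R.\end{cases}$$
An additive error of at most $L$ therefore forces $\alpha/2\le|\mathcal T(\lambda)|/L\le12\alpha$. This determines $\alpha$ within a factor 24.

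In each case a polynomial-time algorithm would imply $\mathrm P=\mathrm{NP}$. By (10), the constructed inputs have $\inf_\lambda\mathrm{RSS}\ge1$. ∎

## E Proof of Theorem 3

Fix $j$, and write $\|z\|_Q^2=z^TQz$. Decompose $b=\mathbf B^Ty$ as $b=b'+\zeta a_j$, where
$$\zeta=\frac{a_j^TQ_0^{-1}b}{a_j^TQ_0^{-1}a_j}.$$
Since $b$ is Gaussian with covariance $\sigma^2Q_0$, the variable $\zeta$ is independent of $b'$. Its variance is at least $\sigma^2\ell/2$, so its density is at most $1/(\sigma\sqrt{\pi\ell})$. The decomposition is orthogonal in the $Q_0^{-1}$ inner product, which gives
$$\mathbb E\|b'\|_{Q_0^{-1}}^2\le\mathbb E\|b\|_{Q_0^{-1}}^2\le\|\mathbf f\|^2+J\sigma^2. \tag{11}$$

Let $\eta(\lambda)$ solve $\mathrm{RP}(Q_\lambda,b')$ with $\mathcal E=\{j\}$ and $\mathcal F=\emptyset$, and let $\mu(\lambda)$ be its $j$th multiplier. The same vector solves $\mathrm{RP}(Q_\lambda,b)$, with $j$th multiplier $\mu(\lambda)-\zeta$. Solutions and multipliers are unique, so
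$$j\in\mathcal T(\lambda)\iff\mu(\lambda)\ge\zeta .$$

The function $\mu$ is continuous and has finitely many rational pieces. Membership of $j$ can change only where $\mu(\lambda)=\zeta$. Integrating the number of such points over $\zeta$ gives the total variation of $\mu$. Conditionally on $b'$, their expected number is therefore at most
$$\frac1{\sigma\sqrt{\pi\ell}}\int_0^{\lambda_u}|\mu'(\lambda)|\,d\lambda. \tag{12}$$

Consider an interval on which the ties of $\eta$ are fixed, and let $V$ be the space of vectors having those ties. There $\eta,\eta'\in V$ and $Q_\lambda\eta-b'\perp V$. Differentiating gives $\Omega\eta+Q_\lambda\eta'\perp V$. Let $\tilde\psi$ be the component of $\psi_j$ that is $Q_\lambda$-orthogonal to $V$. Then
$$\mu'=\psi_j^T(\Omega\eta+Q_\lambda\eta')=\tilde\psi^T\Omega\eta .$$

We have the three bounds
$$\Omega\preceq\frac{\omega}{1+\omega\lambda}Q_\lambda,\qquad\|\tilde\psi\|_{Q_\lambda}^2\le\|\psi_j\|_{Q_\lambda}^2\le n(1+\omega\lambda),\qquad\|\eta\|_{Q_\lambda}\le\|b'\|_{Q_0^{-1}} .$$
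The second uses $0\le\Psi_j\le1$, and the third uses $\eta^TQ_\lambda\eta=b'^T\eta$. By the Cauchy–Schwarz inequality,
$$\int_0^{\lambda_u}|\mu'|\,d\lambda\le\|b'\|_{Q_0^{-1}}\int_0^{\lambda_u}\frac{\omega\sqrt n}{\sqrt{1+\omega\lambda}}\,d\lambda\le2\sqrt{n(1+\omega\lambda_u)}\,\|b'\|_{Q_0^{-1}} .$$
Substitute this into (12), take expectations using (11), and sum over $j$. ∎
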